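# The Variance Condition in Bayesian Consistency for Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The martingale criterion of Walker (2004) and Ghosal and Tang (2006) shows that the posterior probability of a set vanishes if the predictive densities restricted to that set stay away from the truth on average. It assumes the Kullback-Leibler property and a variance condition. We retain the first assumption and determine how far the second can be relaxed for ergodic Markov processes. For convergence in probability it can be deleted, provided that the members of the set at finite Kullback-Leibler divergence from the truth have positive prior mass. For almost sure convergence it suffices to control the increments below levels $-u_n$ that pass a series test, such as $u_n=n/\log\log n$. The underlying martingale strong law holds under a stricter test and a mild upper tail condition. Both tests are shown to be necessary in two cases: the Kullback-Leibler divergence with arbitrary nondecreasing levels, and any divergence in the class considered with no lower tail condition.

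*AMS* (2000) *subject classification.* Primary 62G20; secondary 62M05, 60F15.

*Keywords and phrases.* Markov process, martingale, posterior consistency, series test, transition density.

## 1 Introduction

Consider observations $X_0,X_1,\ldots$ from a Markov process on a space $S$, with true transition density $f_0(y|x)$ and stationary density $\pi_0$ relative to a $\sigma$-finite measure $\nu$. Write $\mu(G)=\iint G(x,y)f_0(y|x)\pi_0(x)\,d\nu(y)\,d\nu(x)$. Throughout, the process is ergodic in the sense that

$$N^{-1}\sum_{n<N}G(X_n,X_{n+1})\to\mu(G)\quad\text{a.s.}\tag{1.1}$$

for every measurable $G:S^2\to[0,\infty]$ with $\mu(G)<\infty$. By Birkhoff's theorem, this holds if the stationary version is ergodic and the law of $X_0$ is absolutely continuous with respect to the stationary law. No mixing rate is assumed.

Let $\Pi$ be a prior on a class $\mathcal F$ of transition densities, with $f(y|x)$ jointly measurable in $(f,x,y)$. The posterior probability of a measurable set $A$ is

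$$\Pi_n(A)=\frac{\int_A\prod_{i=1}^nf(X_i|X_{i-1})\,d\Pi(f)}{\int_{\mathcal F}\prod_{i=1}^nf(X_i|X_{i-1})\,d\Pi(f)}.$$

Consistency requires $\Pi_n(A)\to0$, under the true law, whenever $A$ is the complement of a neighborhood of $f_0$.

The approach of Schwartz (1965) obtains this conclusion from tests. Walker (2004) obtained it from a martingale built out of the predictive densities restricted to $A$, and Theorem 2.1 of Ghosal and Tang (2006) extended his result to Markov processes and a general class of divergences. Both results assume Kolmogorov's variance condition for the increments. This is automatic for the Hellinger distance but not for the Kullback-Leibler divergence, for which the criterion is also necessary for exponential decay. Walker (2004, Section 7) singled out the condition as one that needs to be understood.

Other work on dependent data imposes testing, entropy, summability or model-specific conditions; see Ghosal and van der Vaart (2007), Xing (2008), Shalizi (2009), Martin and Hong (2012), Antoniano-Villalobos and Walker (2015) and Chae and Walker (2019). Xing and Ranneby (2008) characterize exponential consistency by conditions of a different kind. Closer to our methods, Lattimore et al. (2013) bound the cumulative Kullback-Leibler error of the unrestricted predictive distribution when the truth is an atom of the prior. As far as we know, the variance condition has remained the standing hypothesis of the martingale criterion for general sets $A$.

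Theorem 2.1 below replaces it by a condition on the extreme lower tail of the increments. Theorem 2.2 removes it altogether for convergence in probability, for sets with positive prior mass at finite divergence from $f_0$. Theorem 2.3 shows that the series tests in Theorem 2.1 are exact in the two cases named in the abstract, even for i.i.d. data. In particular, the conclusion about the posterior survives in a range where the martingale strong law, from which it was previously deduced, is false.

Dyadic exponential series and the level $n/\log\log n$ are familiar from Prokhorov's (1950, 1959) strong laws for independent variables. We also use the exponential supermartingales of Freedman (1973). To get beyond the range of the strong law, we isolate a nondecreasing part of the negative log integrated likelihood ratio and examine it on many dyadic scales at once.

## 2 Main Results

Let $\mathcal A_n=\sigma(X_0,\ldots,X_n)$ and $\mathrm E_n=\mathrm E(\cdot|\mathcal A_n)$. Fix $A$ with $\Pi(A)>0$, and put

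$$R_n(f)=\prod_{i=1}^n\frac{f(X_i|X_{i-1})}{f_0(X_i|X_{i-1})},\qquad L_n=\int_AR_n\,d\Pi,\qquad I_n=\int_{\mathcal F}R_n\,d\Pi .$$

Both $L_n$ and $I_n$ are nonnegative supermartingales, so they are a.s. bounded.

Let $K(f)=\mu(\log(f_0/f))$. The *Kullback-Leibler property* means that $\Pi(K<\epsilon)>0$ for every $\epsilon>0$. It gives $\liminf n^{-1}\log I_n\ge0$ a.s. (Ghosal and Tang, 2006, (2.7)), and hence

$$\log\Pi_N(A)=\log L_N+o(N)\quad\text{a.s.}\tag{2.1}$$

We call $A$ *accessible* if $\Pi\{f\in A:K(f)<\infty\}>0$. If $K$ is finite $\Pi$-a.e., every set of positive prior mass is accessible.

The predictive density restricted to $A$ is $f_{n,A}=L_n^{-1}\int_AfR_n(f)\,d\Pi(f)$, with $f_{n,A}=f_0$ if $L_n=0$. Set

$$Y_n=\frac{f_{n,A}(X_{n+1}|X_n)}{f_0(X_{n+1}|X_n)},\qquad\text{so that}\quad L_{n+1}=L_nY_n,\quad \mathrm E_nY_n\le1 .$$

A nondecreasing $T:[0,\infty)\to[-\infty,\infty)$ is *admissible* if $\log x\le T(x)\le x-1$. Define

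$$\xi_n=T(Y_n),\qquad d_n=-\mathrm E_n\xi_n\ge0,\qquad D_N=\sum_{n<N}d_n,\qquad t(s)=-T(e^{-s}).$$

Thus $d_n$ is a divergence between $f_0(\cdot|X_n)$ and $f_{n,A}(\cdot|X_n)$. It is the Kullback-Leibler divergence for $T=\log$, and the squared Hellinger distance for $T(x)=2(\sqrt x-1)$.

Ghosal and Tang assume the Kullback-Leibler property and, for integrable $\xi_n$,

$$\sum_{n\ge1}n^{-2}\operatorname{var}(\xi_n)<\infty.\tag{2.2}$$

They prove the strong law

$$N^{-1}\sum_{n<N}(\xi_n+d_n)\to0\quad\text{a.s.},\tag{2.3}$$

and deduce that

$$\liminf_{N\to\infty}D_N/N>0\tag{2.4}$$

is equivalent to $\limsup N^{-1}\sum_{n<N}\xi_n<0$ and implies $\Pi_N(A)\to0$.

To weaken (2.2), choose levels $1\le u_0\le u_1\le\cdots\le\infty$. Let $V_n=(\xi_n^--u_n)^+$ be the amount by which $\xi_n$ falls below $-u_n$, with $V_n=0$ if $u_n=\infty$. Put

$$w_n=\begin{cases}\min\{u_n,1+t(n)\}&\text{if $A$ is accessible},\\ u_n&\text{otherwise},\end{cases}\qquad J(c)=\sum_{k\ge1}\exp\left(-\frac{c\,2^k}{w_{2^k}}\right).\tag{2.5}$$

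The upper tail of $\xi_n$ plays no part in our conclusions about the posterior. For conclusions about $\sum\xi_n$ we use the following condition.

**(U)** Either $T(x)=O(x^\alpha)$ as $x\to\infty$ for some $\alpha<1$, or $\sum n^{-2}\operatorname{var}(\xi_n^+|\mathcal A_n)<\infty$ a.s.

**Theorem 2.1.** *Let the Kullback-Leibler property hold and let $T$ be admissible. Assume one of the following:*

*(a) almost surely, all $d_n$ are finite and $\sum_{n\ge1}n^{-2}\operatorname{var}(V_n|\mathcal A_n)<\infty$;*

*(b) $A$ is accessible and, almost surely, $\xi_n\ge-u_n$ for all large $n$.*

*(i) If $J(c)<\infty$ for some $c>0$, then almost surely on the event (2.4),*

$$\limsup_{N\to\infty}N^{-1}\log\Pi_N(A)<0 .$$

*If (U) also holds, the event (2.4) coincides a.s. with $\{\limsup N^{-1}\sum_{n<N}\xi_n<0\}$.*

*(ii) If $J(c)<\infty$ for every $c>0$, then*

$$\limsup_{N\to\infty}N^{-1}\log\Pi_N(A)\le-\liminf_{N\to\infty}D_N/N\quad\text{a.s.}$$

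*If (U) also holds, then $\sum_{n<N}(\xi_n+d_n)=o(N+D_N)$ a.s., and (2.3) holds whenever $A$ is accessible or $(u_n)$ is bounded.*

**Remark 2.1.** For admissible $T$, the theorem of Ghosal and Tang is contained in the case $u_n\equiv1$. Indeed, $V_n$ and $\xi_n^+$ are 1-Lipschitz functions of $\xi_n$, so (2.2) implies (a) and (U). Part (i) allows $u_n=O(n/\log\log n)$, and part (ii) allows $u_n=o(n/\log\log n)$. Condition (b) restricts only the realized increments, and it can hold when every variance in (2.2) is infinite (Example 3.1).

**Remark 2.2.** Admissibility is only a normalization. Suppose that $T\ge b\log$ with $b>0$, that $T(1)=0$, and that the associated divergence is nonnegative for all pairs of densities on $[0,1]$. A likelihood ratio with two values gives $pT(x)+(1-p)b\log\{(1-px)/(1-p)\}\le0$ for small $p$. Dividing by $p$ and letting $p\to0$ gives $T(x)\le b(x-1)$, so $T/b$ is admissible.

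**Remark 2.3.** Let $T=\log$. By (2.1), part (i) says that (2.4) is necessary and sufficient for exponential decay of $\Pi_N(A)$. For accessible $A$, part (ii) identifies the exponent: $\log\Pi_N(A)=-D_N+o(N)$ a.s.

We use three standard facts.

- *Chow's strong law.* If $x_n$ is $\mathcal A_{n+1}$-measurable, $\mathrm E_nx_n=0$, and $\sum n^{-p}\mathrm E_n|x_n|^p<\infty$ a.s. for some $p\in[1,2]$, then $\sum_{n<N}x_n=o(N)$ a.s. See Hall and Heyde (1980, Theorem 2.18); unconditional integrability is dispensed with by stopping.
- *Lévy's lemma.* Almost surely, events $B_n\in\mathcal A_{n+1}$ occur finitely often if and only if $\sum\mathrm P(B_n|\mathcal A_n)<\infty$.
- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.

The first lemma isolates a nondecreasing process.

**Lemma 2.1.** *Let $T$ be admissible and assume (a) or (b). There are a constant $C\in\{1,2,4,\ldots\}$ and $\mathcal A_{n+1}$-measurable variables $U_n$, with $0\le U_n\le w_{Cn}-1$ and $\mathrm E_nU_n\le d_n$, such that the nondecreasing process*

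$$\Gamma_N=\sum_{n<N}(d_n-\mathrm E_nU_n+U_n)$$

*satisfies*

$$-\log L_N\ge\Gamma_N+o(N)\quad\text{a.s.}\tag{2.6}$$

*Under (U), it also satisfies*

$$-\sum_{n<N}\xi_n=\Gamma_N+o(N)\quad\text{a.s.}\tag{2.7}$$

**Proof.** Suppose first that $A$ is accessible. Choose $B\subset A$ of positive prior mass on which $K$ is bounded, and put

$$\ell(x,y)=\frac1{\Pi(B)}\int_B\left|\log\frac{f_0(y|x)}{f(y|x)}\right|d\Pi(f),\qquad\ell_n=\ell(X_n,X_{n+1}).$$

Since $\mu(|\log(f_0/f)|)\le K(f)+2$, we have $\mu(\ell)<\infty$. Jensen's inequality gives

$$\log L_N\ge\log\Pi(B)-\sum_{n<N}\ell_n .\tag{2.8}$$

Applying this with $N=n+1$ yields

$$-\log Y_n\le W_n+\ell_n,\qquad W_n=\log\frac{L_n}{\Pi(B)}+\sum_{i<n}\ell_i\ge0,\tag{2.9}$$

where $W_n$ is $\mathcal A_n$-measurable. In particular, $\xi_n^-$ and $\mathrm E_n\xi_n^-$ are a.s. finite. Fix a power of two $C\ge1$ with $C>2\mu(\ell)$. By (1.1) and the boundedness of $L_n$, a.s. $W_n\le Cn/2$ for all large $n$. Put $b_n=\min\{u_n,1+t(Cn)\}$.

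If $A$ is not accessible, put $C=1$ and $b_n=u_n$. In both cases $1\le b_n\le w_{Cn}$. Decompose

$$-\xi_n=\zeta_n+U_n+Z_n+V_n,$$

where

$$\zeta_n=(\xi_n^-\wedge1)-\xi_n^+,\qquad U_n=\{(\xi_n^-\wedge b_n)-1\}^+,\qquad Z_n=(\xi_n^-\wedge u_n)-(\xi_n^-\wedge b_n).$$

We have $U_n\le(\xi_n^--1)^+\le Y_n-1-T(Y_n)$, so $\mathrm E_nU_n\le d_n$.

The variable $Z_n$ vanishes if $A$ is not accessible. Otherwise, $Z_n>0$ forces $-\log Y_n>Cn$. If also $W_n\le Cn/2$, then (2.9) gives $\ell_n>Cn/2$ and $Z_n\le2\ell_n$. Write $\ell^{(M)}=\ell\,1\{\ell>M\}$. For each $M$ and all large $n$ we therefore have $Z_n\le2\ell_n^{(M)}$ and $\mathrm E_nZ_n\le2\mathrm E_n\ell_n^{(M)}$. Apply (1.1) to both bounds and let $M\to\infty$. This shows that $\sum_{n<N}Z_n$ and $\sum_{n<N}\mathrm E_nZ_n$ are a.s. $o(N)$.

Next, $\sum_{n<N}(V_n-\mathrm E_nV_n)=o(N)$ a.s. Under (a), this is Chow's law. Under (b), $V_n$ is eventually zero, so Lévy's lemma shows that $q_n=\mathrm P(V_n>0|\mathcal A_n)$ is a.s. summable. By (2.9),

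$$\mathrm E_nV_n\le(W_n+M)q_n+\mathrm E_n\ell^{(M)}_n .$$

Since $W_n=O(n)$, the averages of the first term tend to zero by Kronecker's lemma. Those of the second tend to $\mu(\ell^{(M)})$, which is arbitrarily small.

Under (U), Chow's law also gives $\sum_{n<N}(\zeta_n-\mathrm E_n\zeta_n)=o(N)$. For the first alternative in (U), take $\alpha\ge1/2$ and $p=1/\alpha$, and use $\mathrm E_nY_n\le1$. As $d_n=\mathrm E_n(\zeta_n+U_n+Z_n+V_n)$, this proves (2.7).

Without (U), put $\zeta_n'=(\xi_n^-\wedge1)-\log^+Y_n$. Then

$$\zeta_n'\ge\zeta_n,\qquad \mathrm E_n(\zeta_n')^2\le2,\qquad -\log Y_n\ge\zeta_n'+U_n+Z_n+V_n .$$

Sum the last inequality, apply Chow's law to $\zeta_n'-\mathrm E_n\zeta_n'$, and use $L_0\le1$. This gives (2.6). □

The second lemma compares $\Gamma_N$ with $D_N$, first on one scale and then on several.

**Lemma 2.2.** *In the setting of Lemma 2.1, let $0<v_1\le v_2\le\cdots$ be finite constants with $U_n\le v_i$ for $n<2^i$, and let $x>0$.*

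*(i) For each real $\theta$ and each $i$, with probability at least $1-e^{-x}$,*

$$\theta\sum_{n<N}U_n\le(e^\theta-1)\sum_{n<N}\mathrm E_nU_n+xv_i\quad\text{for all }N\le2^i .$$

*(ii) For integers $k\ge0$ and $m\ge1$, put $\kappa_i=1/v_i-1/v_{i+1}$ for $k<i<k+m$, and $\kappa_{k+m}=1/v_{k+m}$. With probability at least $1-e^{-x}$,*

$$\frac{\Gamma_{2^{k+m}}}{v_{k+1}}\ge\frac12\sum_{i=k+1}^{k+m}\kappa_iD_{2^i}-x .\tag{2.10}$$

*Moreover, $\sum_i\kappa_i2^i\ge\frac12\sum_i2^i/v_i$, both sums being over $k<i\le k+m$.*

**Proof.** If $0\le U_n\le v$, convexity gives

$$\mathrm E_ne^{\theta U_n/v}\le\exp\{(e^\theta-1)\mathrm E_nU_n/v\}.\tag{2.11}$$

Part (i) follows by taking $v=v_i$ and applying Ville's inequality.

For (ii), let $N=2^{k+m}$. Put $\lambda_n=1/v_{k+1}$ for $n<2^{k+1}$, and $\lambda_n=1/v_i$ for $2^{i-1}\le n<2^i$ with $k+1<i\le k+m$. By (2.11) with $\theta=-1$ and $v=1/\lambda_n$, the variable

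$$Q=\sum_{n<N}\lambda_n(\tfrac12\mathrm E_nU_n-U_n)$$

satisfies $\mathrm Ee^Q\le1$. Hence $Q\le x$ with probability at least $1-e^{-x}$. Since $\mathrm E_nU_n\le d_n$,

$$\tfrac12\mathrm E_nU_n-U_n\ge\tfrac12d_n-(\Gamma_{n+1}-\Gamma_n).$$

The increments of $\Gamma$ are nonnegative and $\lambda_n\le1/v_{k+1}$, so $Q\ge\frac12\sum_{n<N}\lambda_nd_n-\Gamma_N/v_{k+1}$. Summation by parts gives $\sum_{n<N}\lambda_nd_n=\sum_i\kappa_iD_{2^i}$, which proves (2.10). In the same way, $\sum_i\kappa_i2^i=\sum_{n<N}\lambda_n\ge\frac12\sum_i2^i/v_i$. □

**Proof of Theorem 2.1.** Take $v_i=w_{C2^i}$ and $a_i=2^i/v_i$. Because $C$ is a power of two, $\sum_ie^{-ca_i}$ converges for some $c>0$ in case (i), and for every $c>0$ in case (ii). For any such $c$ and any $\theta$, Lemma 2.2(i) with $x=ca_i$ and the Borel-Cantelli lemma give

$$\theta\sum_{n<N}U_n\le(e^\theta-1)\sum_{n<N}\mathrm E_nU_n+2cN\quad\text{for all large $N$, a.s.}\tag{2.12}$$

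(i) By (2.1), (2.6) and (2.7), it is enough to show that the event (2.4) coincides a.s. with $\{\liminf\Gamma_N/N>0\}$.

For each positive integer $\theta$, (2.12) gives $\Gamma_N\le(1+e^\theta/\theta)D_N+2cN/\theta$ eventually. So $\liminf D_N/N=0$ implies $\liminf\Gamma_N/N=0$.

For the other direction, fix a rational $\gamma>0$ and an integer $m\ge8c/\gamma$. Apply Lemma 2.2(ii) with

$$x=x_k=\frac\gamma8\sum_{i=k+1}^{k+m}a_i .$$

Since $x_k\ge c\min_{k<i\le k+m}a_i$, we have $\sum_ke^{-x_k}\le m\sum_ie^{-ca_i}<\infty$. Thus (2.10) a.s. holds for all large $k$. On $\{\liminf D_N/N>\gamma\}$, the first term on its right side is eventually at least $2x_k$. Therefore

$$\Gamma_{2^{k+m}}\ge v_{k+1}x_k\ge\gamma2^{k-2}$$

for all large $k$. By monotonicity, $\liminf\Gamma_N/N\ge\gamma2^{-m-3}>0$.

(ii) Use (2.12) with $\theta=\pm\delta$ and $c=\delta^2$, for rational $\delta\in(0,1)$. Since $e^\theta-1-\theta\le\theta^2$ for these $\theta$,

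$$|\Gamma_N-D_N|=\Big|\sum_{n<N}(U_n-\mathrm E_nU_n)\Big|\le\delta D_N+2\delta N$$

eventually. Hence $\Gamma_N-D_N=o(N+D_N)$, and the first two assertions follow from (2.1), (2.6) and (2.7).

If $A$ is accessible, (2.6) and (2.8) give $\Gamma_N=O(N)$. Then $D_N=O(N)$ and (2.3) follows. If $(u_n)$ is bounded, so is $(U_n)$, and Chow's law gives $\Gamma_N-D_N=o(N)$ directly. □

**Corollary 2.1 (No variance condition).** *Let the Kullback-Leibler property hold, let $T$ be admissible, and let $A$ be accessible. If*

$$\sum_k\exp\{-c2^k/t(2^k)\}<\infty\tag{2.13}$$

*for some $c>0$, then $\Pi_N(A)\to0$ exponentially fast, almost surely on the event (2.4). If (2.13) holds for every $c>0$ and (U) holds, then (2.3) holds.*

**Proof.** Take $u_n\equiv\infty$, so that (b) holds. For $s\ge1$ we have $t(s)\ge1-e^{-1}$, and so $1+t(s)\le3t(s)$. □

Condition (2.13) holds for some $c$ if $t(s)=O(s/\log\log s)$, but it fails for $T=\log$. For convergence in probability, no such restriction on $T$ is needed. Call a sequence $(z_N)$ of random variables *stochastically positive* if $\lim_{\eta\downarrow0}\limsup_N\mathrm P(z_N\le\eta)=0$.

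**Theorem 2.2.** *Let the Kullback-Leibler property hold, let $T$ be admissible, and let $A$ be accessible. If $D_N/N$ is stochastically positive, then so is $-N^{-1}\log\Pi_N(A)$. In particular, if (2.4) holds a.s., then $\Pi_N(A)\to0$ in probability. For $T=\log$, stochastic positivity of the two sequences is equivalent.*

**Proof.** Apply Lemma 2.1 with $u_n\equiv\infty$. By (2.1), (2.6) and (2.7), it suffices to show that $D_N/N$ is stochastically positive if and only if $\Gamma_N/N$ is. Here $U_n\le t(Cn)\le Cn$, so Lemma 2.2 applies with $v_i=C2^i$, and $\kappa_i\ge2^{-i}/(2C)$.

Suppose that $D_N/N$ is stochastically positive. Given $\epsilon>0$, choose $\gamma>0$ such that $\mathrm P(D_N\le\gamma N)\le\epsilon$ for large $N$. Choose $m$ such that $x=\gamma m/(16C)$ satisfies $e^{-x}\le\epsilon$.

Let $k$ be large. By Markov's inequality, with probability at least $1-2\epsilon$, at least half of the indices $k<i\le k+m$ satisfy $D_{2^i}>\gamma2^i$. On that event, $\frac12\sum_i\kappa_iD_{2^i}\ge2x$. By (2.10),

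$$\mathrm P(\Gamma_{2^{k+m}}\ge xC2^{k+1})\ge1-3\epsilon .$$

Monotonicity now gives $\mathrm P(\Gamma_N\ge xC2^{-m}N)\ge1-3\epsilon$ for all large $N$, as required.

For the converse we use the domination argument of Lenglart (1977). The variable $D_{n+1}$ is $\mathcal A_n$-measurable and $\mathrm E_n(\Gamma_{n+1}-\Gamma_n)=d_n$. Hence

$$\mathrm E\sum_{n<N}(\Gamma_{n+1}-\Gamma_n)1\{D_{n+1}\le\delta N\}\le\delta N .$$

It follows that $\mathrm P(D_N\le\delta N)\le\mathrm P(\Gamma_N\le\eta N)+\delta/\eta$. Let $N\to\infty$, then $\delta\to0$, and then $\eta\to0$. □

We now show that the two tests in Theorem 2.1 are necessary.

**Theorem 2.3.** *Let $T$ be admissible, and suppose that either $T=\log$ or $u_n\equiv\infty$. Define $J$ with $w_n=\min\{u_n,1+t(n)\}$. In each case below there are i.i.d. observations, a countably supported prior with the Kullback-Leibler property, and an accessible set $A$, such that (a), (b) and (U) hold and the stated behavior occurs almost surely.*

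*(i) If $J(c)=\infty$ for every $c>0$: the inequality (2.4) holds, but*

$$\limsup_N\Pi_N(A)=1\qquad\text{and}\qquad\limsup_NN^{-1}\sum_{n<N}\xi_n=0 .$$

*(ii) If $J(c)=\infty$ for some $c>0$: the averages in (2.3) do not tend to zero.*

**Remark 2.4.** Both conditions on (2.13) in Corollary 2.1 are therefore exact, and Theorem 2.2 cannot be strengthened to almost sure convergence. For $T=\log$ and $u_n\sim n/\log\log n$, the posterior conclusion always holds although (2.3) can fail. We make no claim of necessity for other pairs $(T,u)$, or for (U). The construction uses a wrong density that dominates the posterior during a lucky run of data, a device that also appears in the lower bound of Lattimore et al. (2013).

**Proof of Theorem 2.3.**

*Step 1: choice of scales.* We find $\beta,\gamma\in(0,1]$, even integers $l_j\le r_j$, integers $N_j$, and $p_j\in(0,1/2]$ such that

$$l_j\to\infty,\qquad 3r_j\le N_j\le r_{j+1}/64,\tag{2.14}$$

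$$p_jl_j\ge4,\qquad p_j\,t(\beta l_j/4)\ge\gamma,\qquad t(2\beta l_j)\le u_{r_j/2},\tag{2.15}$$

$$\sum_j(1-p_j)^{N_j}=\infty,\qquad\sum_je^{-p_jr_{j+1}/16}<\infty.\tag{2.16}$$

In case (i) we shall also have $\beta=1$, $l_j=o(r_j)$, and $N_j/r_j$ nondecreasing to infinity.

Put $\alpha_k=2^k/w_{2^k}$. Divergence of $J(c)$ implies that $u_n\to\infty$ and $t(n)\to\infty$. We proceed in stages $m=1,2,\ldots$. In case (i), let $\gamma=1$ and $M=3m$. In case (ii), let $\gamma=\min(1,c/120)$ and $M=3$. For $r=2^k$ with $k$ large, define $l$ and $p$ as follows.

- If $T=\log$, take $\beta=\gamma$. Let $l$ be the largest even integer not exceeding $\min\{u_{r/2}/(2\beta),r/m\}$, and let $p=4/l$. Then $4m\le pr\le20\gamma\alpha_{k-1}+5m$.
- Otherwise $u_n\equiv\infty$. Take $\beta=1$, $l=2^{-i}r$ and $p=\gamma/t(l/4)+4m/l$, where $i=m$ in case (i) and $i=0$ in case (ii). Then $4m\le pr\le2^{i+3}\gamma\alpha_{k-i-2}+2^{i+2}m$.

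Either way (2.15) holds, and $l\to\infty$ and $p\to0$ as $k\to\infty$. The numbers $x=e^{-2Mpr}$ are at most $e^{-m}$. Their sum over $k$ diverges, by the upper bounds on $pr$ and the hypothesis on $J$. For any modulus, the sum therefore diverges along some residue class.

At stage $m$ we can thus select finitely many $k$ such that the selected $x$ sum to a number in $[1,2]$ and successive values of $r$ have ratio at least $64M$. We start far enough out that $l\ge m$, $p\le1/2$, and the spacing required by the preceding stage is respected.

Enumerate all the selections by $j$, and put $N_j=Mr_j$. Since $(1-p_j)^{N_j}\ge x_j$ and $e^{-p_jr_{j+1}/16}\le x_j^2$, stage $m$ contributes at least $1$ to the first series in (2.16) and at most $2e^{-m}$ to the second.

*Step 2: the model.* Let $S=[0,2]$ with Lebesgue measure, and let the $X_n$ be i.i.d. uniform on $[0,1]$. Identify a function $g:[0,1]\to(0,1]$ with the density that equals $g$ on $[0,1]$ and $1-\int_0^1g$ on $(1,2]$. The constant function $e^{-\epsilon}$ then has $K=\epsilon$.

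Choose Borel sets $E_j\subset[0,1]$ of measure $p_j$ that are independent under the uniform law. Let

$$g_0=e^{-\beta},\qquad g_j=\exp(-\beta l_j1_{E_j}),\qquad A=\{g_0,g_1,\ldots\}.$$

Give weight $1$ to $g_0$ and weight $e^{-\beta r_j}$ to $g_j$. In case (i), also give weight $e^{-2r_j}$ to the constant function $\exp(-2r_j/N_j)$, for each $j$. In case (ii), instead give weight $1$ to $f_0$. These additional densities lie outside $A$. Normalizing the weights gives a prior with the Kullback-Leibler property, for which $A$ is accessible. Since $Y_n\le1$, condition (U) holds.

*Step 3: only two members of $A$ compete.* Let $H_j(n)$ count the visits of $X_1,\ldots,X_n$ to $E_j$. At time $n$, the unnormalized posterior weights of $g_0$ and $g_j$ are

$$e^{-\beta n}\qquad\text{and}\qquad\exp\{-\beta(r_j+l_jH_j(n))\}.$$

The process $\exp\{-H_j(n)+(1-e^{-1})np_j\}$ is a supermartingale, and $\frac12-e^{-1}>\frac18$. By Ville's inequality,

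$$\mathrm P\{H_j(n)\le np_j/2\text{ for some }n\ge r_{j+1}/2\}\le e^{-p_jr_{j+1}/16}.$$

Apply the Borel-Cantelli lemma, and the ordinary strong law for the finitely many exceptional indices. Since $p_il_i\ge4$, we find that a.s., for all large $j$, we have $l_iH_i(n)\ge2n$ whenever $1\le i<j$ and $n\ge r_j/2$.

Now let $j$ be large and let $n$ lie in the $j$th *window* $r_j/2\le n<r_{j+1}/2$. The members of $A$ other than $g_0$ and $g_j$ have total weight $O(e^{-2\beta n})$, which is less than the weight of $g_0$. So the heavier of $g_0$ and $g_j$ has posterior probability at least $1/3$ given $A$, and

$$f_{n,A}\ge e^{-\beta l_j}/3\ge e^{-2\beta l_j}\quad\text{on }[0,1].$$

By (2.15), $V_n=0$ whatever the value of $X_{n+1}\in[0,1]$. All $d_n$ are finite by (2.9), so (a) and (b) both hold.

Put $\Delta_n=n-r_j-l_jH_j(n)$, so that the posterior odds of $g_j$ against $g_0$ are $e^{\beta\Delta_n}$. If $\Delta_n\le0$, then $f_{n,A}\le1-(1-e^{-\beta})/3\le1-\beta/6$ on $[0,1]$. If $\Delta_n\ge l_j/2$, then on $E_j$,

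$$f_{n,A}\le e^{-\beta l_j}+2e^{-\beta l_j/2}\le e^{-\beta l_j/4}.$$

Using $f_{n,A}\le1$, $T(x)\le x-1$ and (2.15), we obtain

$$d_n\ge\beta/6\ \text{ if }\Delta_n\le0,\qquad d_n\ge\gamma\ \text{ if }\Delta_n\ge l_j/2.\tag{2.17}$$

*Step 4: conclusion.* The events $\{H_j(N_j)=0\}$ are independent. By (2.16), a.s. infinitely many of them occur. Call the corresponding $j$ *lucky*.

For large lucky $j$ and $2r_j\le n<3r_j$, we have $\Delta_n\ge r_j\ge l_j$ and $X_{n+1}\notin E_j$. Thus $d_n\ge\gamma$ and $\xi_n\ge\log(1-2e^{-\beta r_j})$. The sum of $\xi_n+d_n$ over this range is at least $\gamma r_j/2$, which proves (ii).

In case (i), observe that $\Delta_n\equiv n-r_j\pmod{l_j}$, whatever the data. Among any $l_j$ consecutive times in the $j$th window, at least half therefore fall under (2.17). Since $\sum_{i\le j}l_i=o(r_j)$, it follows that $\liminf D_N/N\ge1/12$ a.s.

At time $N_j$ with $j$ lucky, $g_j$ has weight $e^{-r_j}$. Because $r_i/N_i$ is nonincreasing, the total weight outside $A$ is at most

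$$e^{-2r_j}\sum_{i\le j}e^{-2r_i}+\sum_{i>j}e^{-2r_i}=O(e^{-2r_j}).$$

Hence $\Pi_{N_j}(A)\to1$ along the lucky $j$. Along the same indices,

$$0\ge\sum_{n<N_j}\xi_n\ge\log(L_{N_j}/L_0)\ge-r_j-O(1),$$

and $r_j=o(N_j)$. This proves (i). □

## 3 Applications

**Example 3.1.** Let $S=[0,1]$ and $T=\log$, and consider the prior

$$f(y|x)=\frac{e^{G(x,y)}}{\int_0^1e^{G(x,z)}\,dz},$$

where $G$ is a random continuous function with supremum norm $\|G\|$. Assume the Kullback-Leibler property, and assume $\mu\{(\log^+f_0)^p\}<\infty$ for some $p>1$. Every $f$ then has $K(f)<\infty$, so every $A$ with $\Pi(A)>0$ is accessible.

Suppose that $\Pi(\|G\|>\rho)\le\exp(-c\rho\log\log\rho)$ for some $c>0$ and all large $\rho$. By (2.8), a.s. $L_n\ge e^{-Cn}$ eventually. Take $\rho_n=C'n/\log\log n$, with $C'$ so large that $\Pi(\|G\|>\rho_n)\le e^{-(C+2)n}$ for large $n$. Markov's inequality and the Borel-Cantelli lemma give, eventually,

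$$\int_{\|G\|>\rho_n}R_n\,d\Pi\le e^{-(C+1)n}\le L_n/2 .$$

Consequently $f_{n,A}\ge e^{-2\rho_n}/2$. Also, (1.1) implies $\log^+f_0(X_{n+1}|X_n)=o(n^{1/p})$. So (b) holds with $u_n=3\rho_n$ for large $n$. By Theorem 2.1(i), for every $A$ of positive prior mass, (2.4) is a.s. necessary and sufficient for exponential decay of $\Pi_N(A)$.

If $G$ is Gaussian, Fernique's theorem gives a tail bound of the form $e^{-c\rho^2}$. We may then take $\rho_n=C'\sqrt n$ and $u_n=(n+1)^\alpha$ with $\max(1/2,1/p)<\alpha<1$. Theorem 2.1(ii) yields $\log\Pi_N(A)=-D_N+o(N)$ a.s.

Condition (2.2) can fail here for every $A$. Let $G$ be Gaussian with full support in $C([0,1]^2)$, let $X_0$ be uniform, and take

$$f_0(y|x)=g((y-x)\bmod1),\qquad g(z)\propto z^{-1}\{\log(e/z)\}^{-3}.$$

The density $g$ is bounded away from zero, so the process is ergodic. The moment assumption holds for $1<p<2$. Truncating $g$ and then approximating it by positive continuous periodic densities verifies the Kullback-Leibler property. However, $\int g(\log g)^2=\infty$, while each $f_{n,A}$ is bounded above and away from zero because $\|G\|$ has all exponential moments. Hence $\operatorname{var}(\xi_n|\mathcal A_n)=\infty$ for every $n$.

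**Example 3.2.** Consider the autoregression $X_{n+1}=\psi(X_n)+\sigma e_{n+1}$ with i.i.d. standard normal errors, and suppose that (1.1) holds at the true value $(\psi_0,\sigma_0)$. With the norm of $L_2(\pi_0)$,

$$K(f)=\log\frac\sigma{\sigma_0}+\frac{\sigma_0^2+\|\psi-\psi_0\|^2}{2\sigma^2}-\frac12 .$$

Take any prior under which $\|\psi-\psi_0\|<\infty$ a.s. and every set $\{\|\psi-\psi_0\|+|\sigma-\sigma_0|<\epsilon\}$ has positive mass. The Kullback-Leibler property holds, and every set of positive prior mass is accessible. Theorem 2.2 therefore applies to all such sets, with no assumption on the tails of the prior or the size of its support.

For an almost sure statement, let $T(x)=\log x$ for $x\ge\exp(-e^e)$, and

$$T(x)=\frac{\log x}{\log\log\log(1/x)}\qquad\text{for }0<x<\exp(-e^e),$$

with $T(0)=-\infty$. This $T$ is admissible and satisfies (2.13) for $c>1$. By Corollary 2.1, $\Pi_N(A)$ decays exponentially, a.s. on the event (2.4) for this divergence. By Theorem 2.3(i), Corollary 2.1 would be false for an admissible $T$ in which the triple logarithm is replaced by a function of smaller order.

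## References

ANTONIANO-VILLALOBOS, I. and WALKER, S.G. (2015). Bayesian consistency for Markov models. *Sankhyā A*, **77**, 106–125.

CHAE, M. and WALKER, S.G. (2019). Bayesian consistency for a nonparametric stationary Markov model. *Bernoulli*, **25**, 877–901.

FREEDMAN, D. (1973). Another note on the Borel-Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Ann. Probab.*, **1**, 910–925.

GHOSAL, S. and TANG, Y. (2006). Bayesian consistency for Markov processes. *Sankhyā*, **68**, 227–239.

GHOSAL, S. and VAN DER VAART, A.W. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.*, **35**, 192–223.

HALL, P. and HEYDE, C.C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

LATTIMORE, T., HUTTER, M. and SUNEHAG, P. (2013). Concentration and confidence for discrete Bayesian sequence predictors. arXiv:1307.0127.

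LENGLART, E. (1977). Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B*, **13**, 171–179.

MARTIN, R. and HONG, L. (2012). On convergence rates of Bayesian predictive densities and posterior distributions. arXiv:1210.0103.

PROKHOROV, YU.V. (1950). On the strong law of large numbers. *Izv. Akad. Nauk SSSR Ser. Mat.*, **14**, 523–536.

PROKHOROV, YU.V. (1959). Some remarks on the strong law of large numbers. *Theory Probab. Appl.*, **4**, 204–208.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete*, **4**, 10–26.

SHALIZI, C.R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Statist.*, **3**, 1039–1074.

WALKER, S.G. (2004). New approaches to Bayesian consistency. *Ann. Statist.*, **32**, 2028–2043.

XING, Y. (2008). Convergence rates of posterior distributions for observations without the iid structure. arXiv:0811.4677.

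XING, Y. and RANNEBY, B. (2008). Both necessary and sufficient conditions for Bayesian exponential consistency. arXiv:0812.1084.
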